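# Cancellation in Hamilton-Jacobi theory for regular convex control problems with additive Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamics $dX=(AX+Bu)\,ds+\sigma\,dW$ with convex terminal costs having Lipschitz gradients. Running costs are regular: smooth, strongly convex, possibly time-dependent, and subject to bounds on their derivatives of order two and higher. We show that the value function at one horizon determines the terminal cost, for all such running costs, if and only if $B=0$, or $\sigma=0$, or the range of $\sigma$ is invariant under $A$ and contains the range of $B$. For all other systems, every regular running cost has an arbitrarily small time-dependent perturbation for which recovery fails at every horizon. If in addition $\operatorname{rank}B\ge2$, such failure also occurs for some time-independent regular cost.

## 1 Introduction

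The value function of a convex control problem with additive noise is given by

$$V(t,x)=\inf_u\ \mathbb E\Big\{f(X_t)+\int_0^t \ell(t-s,X_s,u_s)\,ds\Big\},\tag{1}$$

$$dX_s=(AX_s+Bu_s)\,ds+\sigma\,dW_s,\qquad X_0=x\in\mathbb R^n.\tag{2}$$

Here $A,B,\sigma$ are constant matrices, $W$ is a Brownian motion, and $u$ ranges over progressively measurable, square integrable processes in $\mathbb R^m$. The terminal cost $f$ is convex, and the running cost $\ell$ is jointly convex in the state and the control. The horizon $t$ serves as the time variable, so $V(0,\cdot)=f$.

This paper is about whether $f$ can be recovered from the value function at a single horizon $\tau>0$. That is, if $V_1$ and $V_2$ come from one running cost and two terminal costs $f_1$ and $f_2$, we ask whether

$$V_1(\tau,\cdot)=V_2(\tau,\cdot)\quad\Longrightarrow\quad f_1=f_2.\tag{3}$$

For $A=0$, $B=-I$, $\sigma=0$, reversing time turns (1) into a fully convex problem of Bolza, as studied by Rockafellar and Wolenski [16]. In that setting Goebel and Rockafellar [11] proved the cancellation rule (3) whenever no Hamiltonian trajectory escapes to infinity in finite time. In particular, it holds when the gradient of the Hamiltonian grows linearly.

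The cost $\ell=\frac12|u|^2$, with the same $A$ and $B$, suggests that noise should do no harm. For $\sigma=0$ the value function is a Moreau envelope of $f$, and inf-convolution with a quadratic can be cancelled. For $\sigma=I$ the function $e^{-V}$ is the convolution of $e^{-f}$ with a Gaussian, which can be cancelled too. One might expect (3) to hold between these extremes, at least for smooth and strongly convex costs.

We show that it does not, and we identify the systems for which it does. Let $S=\operatorname{rge}\sigma$, and take the regular running costs and the terminal costs with Lipschitz gradients described in Section 2. The rule (3) holds for all of them if and only if

$$B=0,\qquad\text{or}\qquad\sigma=0,\qquad\text{or}\qquad \operatorname{rge}B+AS\subset S.\tag{4}$$

For a controllable system, this says that the noise is either absent or nondegenerate. When (4) is violated, as it is for a particle driven by a controlled force and a random force, the running costs for which (3) fails at every horizon are dense among time-dependent regular costs. If also $\operatorname{rank}B\ge 2$, such failure occurs for a time-independent cost. The deterministic obstruction plays no role here, since for regular costs no Hamiltonian trajectory escapes.

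For first-order equations, the initial data leading to a given profile were described by Esteve and Zuazua [9] and by Colombo, Perrollaz and Sylla [7]. Backward uniqueness for nondegenerate parabolic equations goes back to Lions and Malgrange [13]. For linear equations of Kolmogorov type it was proved, under structural restrictions on the coefficients, by Wang and Zhang [18] and by Cao, Xu and Xu [5]. Chorfi et al. [6] treated viscous Hamilton-Jacobi equations on an interval, with diffusion vanishing at the endpoints. These results do not decide (3) when $0<\dim S<n$.

Section 2 states the main theorem and collects background. Sufficiency of (4) is proved in Section 3 by the classical method of logarithmic convexity, see Agmon and Nirenberg [1] and Bardos and Tartar [4]. Most of the work goes into necessity. In Section 4 we build, around a given value function, an oscillation that dies out in finite time. In Section 5 we turn it into the difference of two convex value functions.

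The idea of switching infinitely often between waves is due to Pliś [15] and Miller [14]; see Krymskii, Logunov and Pagano [12] for a recent account. It was combined with geometric optics in the nonuniqueness theorems of Alinhac [2] and Bahouri [3]. Rowan [17] used the fact that a small smooth drift can transfer a solution to a more slowly decaying mode. In our setting the waves must follow an optimal drift which is neither explicit nor bounded, and all errors must be absorbed into one convex cost. For time-independent costs, a component of the momentum will take over the role of time.

## 2 Regular costs and the cancellation criterion

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. The symbol $\nabla$ never includes the time derivative. For a smooth function $\varphi(t,z)$ put

$$|\varphi|_r(t,z)=\sum_{j+|\alpha|\le r}\langle z\rangle^{-j}\,|\partial_t^j\partial_z^\alpha\varphi(t,z)|,\qquad \|\varphi\|_r=\sup|\varphi|_r .$$

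Let $\mathcal B$ be the class of functions for which every $|\varphi|_r$ is bounded on bounded time intervals. Let $\mathcal B^1$ be the class of those for which $\nabla\varphi$ and $\langle z\rangle^{-1}\partial_t\varphi$ belong to $\mathcal B$. The class $\mathcal B$ is an algebra, and it contains the reciprocal of any member bounded away from zero. Both classes are preserved when a mapping in $\mathcal B^1$ is substituted for $z$. If $\varphi\in\mathcal B^1$, then $\varphi/\langle z\rangle\in\mathcal B$.

**Assumption 2.1** (costs)**.**

*(A1) The running cost is regular: $\ell$ is $C^\infty$ on $[0,\infty)\times\mathbb R^{n+m}$, $\nabla\ell\in\mathcal B^1$, and $\nabla^2\ell\ge cI$ with $c>0$ on each bounded time interval.*

*(A2) The terminal cost $f$ is convex and has a Lipschitz gradient.*

A time-independent $\ell$ is thus regular if it is strongly convex and its derivatives of order two and higher are bounded. We call $f$ *smooth* if it is $C^\infty$ with bounded derivatives of order two and higher. We say that cancellation *fails at every horizon* for $\ell$ if, for each $\tau>0$, there are distinct, smooth, strongly convex $f_1,f_2$ with $V_1(\tau,\cdot)=V_2(\tau,\cdot)$.

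**Theorem 2.2** (cancellation criterion)**.**

*(a) If (4) holds, then (3) holds for all $\tau>0$ and all costs satisfying Assumption 2.1.*

*(b) If (4) fails, then for every regular $\ell$, every $r$ and every $\varepsilon>0$ there is a regular $\tilde\ell$, in general time-dependent, with $\|\tilde\ell-\ell\|_r<\varepsilon$, for which cancellation fails at every horizon.*

*(c) If (4) fails and $\operatorname{rank}B\ge2$, then cancellation fails at every horizon for some time-independent regular cost.*

If $(A,B)$ is controllable, the only $A$-invariant subspace containing $\operatorname{rge}B$ is $\mathbb R^n$. This gives the following consequence, which covers the calculus of variations.

**Corollary 2.3** (controllable systems)**.** *For controllable $(A,B)$, the following are equivalent:*

*(a) $\sigma=0$ or $\sigma\sigma^T$ is invertible.*

*(b) The rule (3) holds for all $\tau>0$ and all costs satisfying Assumption 2.1.*

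*If $\operatorname{rank}B\ge2$, the equivalence persists when (b) is restricted to time-independent costs.*

With a running cost we associate the functions

$$h(t,x,y)=\max_u\{y\cdot u-\ell(t,x,u)\},\qquad H(t,x,p)=h(t,x,-B^Tp)-p\cdot Ax.$$

Setting $\Delta_\sigma=\operatorname{tr}(\sigma\sigma^T\nabla^2)$, the Hamilton-Jacobi equation for (1) is

$$V_t+H(t,x,\nabla V)=\tfrac12\Delta_\sigma V.\tag{5}$$

**Lemma 2.4** (perturbation of the Hamiltonian)**.** *If $\ell$ is regular, then $\nabla h\in\mathcal B^1$, and $\nabla_y^2h\ge cI$, $\nabla_x^2h\le-cI$ on bounded time intervals. Let $g(t,x,y)$ belong to $\mathcal B$. Suppose that $g=0$ for $t\ge1$, or that $\ell$ and $g$ are time-independent. If $\|g\|_2$ is small, then $h+g$ is associated with a regular cost $\ell_g$. For $r\ge1$, $\|\ell_g-\ell\|_r\to0$ as $\|g\|_{r+1}\to0$.*

**Proof.** The maximizer $u$ solves $\nabla_u\ell=y$, and $\nabla h=(-\nabla_x\ell,u)$. Implicit differentiation gives $\nabla h\in\mathcal B^1$ and

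$$h_{yy}=\ell_{uu}^{-1},\qquad -h_{xx}=\ell_{xx}-\ell_{xu}\ell_{uu}^{-1}\ell_{ux}.$$

The same computation, read backward, shows that any function with the stated properties of $h$ comes from a regular cost. These properties survive the addition of a small $g$. Finally,

$$\partial_\lambda\ell_{\lambda g}=-g(t,x,\nabla_u\ell_{\lambda g}),\qquad 0\le\lambda\le1.$$

The derivatives of $\nabla_u\ell_{\lambda g}$ of orders $1,\dots,r$ are controlled by $h$ and $\|g\|_{r+1}$. Integration in $\lambda$ gives the last claim. □

We often use the maximum principle in the following standard form. Suppose that $b$ grows at most linearly, and that a smooth $\varphi$ of polynomial growth satisfies $\varphi_t-\frac12\Delta_\sigma\varphi-b\cdot\nabla\varphi\le C\varphi$. If $\varphi\le0$ initially, then $\varphi\le0$ afterward.

We also use the dynamic programming principle [10]: $V(t+\cdot,\cdot)$ is the value function for the costs $\ell(t+\cdot,\cdot,\cdot)$ and $V(t,\cdot)$. The next lemma is of a familiar kind, see [8], [10].

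**Lemma 2.5** (regularity of the value function)**.** *Under Assumption 2.1, the following hold on any bounded time interval.*

*(a) $V(t,\cdot)$ is convex, and its gradient has a Lipschitz constant that depends on $f$ only through the Lipschitz constant of $\nabla f$. The function $V$ is locally Lipschitz, $|V|+|V_t|\le C\langle x\rangle^2$, and (5) holds almost everywhere.*

*(b) If $f$ is smooth, then $V$ is $C^\infty$ and $\nabla V\in\mathcal B^1$. The bounds depend on $f$ only through $|\nabla f(0)|$ and the bounds on its derivatives of order two and higher. If $\nabla^2f\equiv M$, then $|\nabla^2V-M|\le Ct$, where $C$ depends on $f$ only through $M$.*

*(c) A smooth solution of (5) with bounded Hessian and initial value $f$ coincides with $V$.*

**Proof.** The cost in (1) is jointly convex in $(x,u)$, so $V(t,\cdot)$ is convex. Using one control from three equally spaced starting points bounds the second differences of $V(t,\cdot)$ from above. Quadratic growth follows by taking $u=0$ and by using $\ell\ge c|u|^2-C$ and $f\ge-C\langle x\rangle$.

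Now apply dynamic programming on $[t,t+\delta]$. Put $\varphi=V(t,\cdot)$ and $X=X^0+Y$, where $X^0$ is the uncontrolled process. Then

$$0\le\varphi(X_\delta)-\varphi(X^0_\delta)-\nabla\varphi(X^0_\delta)\cdot Y_\delta\le C|Y_\delta|^2\le C\delta\int_0^\delta|u|^2ds.$$

Hence only controls with $\mathbb E\int_0^\delta|u|^2ds\le C\delta\langle x\rangle^2$ matter, and $|V(t+\delta,x)-V(t,x)|\le C\delta\langle x\rangle^2$. If $\nabla\varphi$ is differentiable at $x$, the cost of these controls is, uniformly,

$$\varphi(x)+\tfrac\delta2\Delta_\sigma\varphi(x)+\mathbb E\int_0^\delta\big[\ell(t,x,u_s)+(Ax+Bu_s)\cdot\nabla\varphi(x)\big]ds+o(\delta).$$

This yields (5) almost everywhere and proves (a).

For (b), first replace $\sigma$ by the block matrix $[\sigma,\epsilon I]$. Equation (5) is then uniformly parabolic. By (a) and local Schauder estimates, $V$ is smooth and its derivatives grow polynomially. Let $b=-\nabla_pH(t,x,\nabla V)$. For $|\alpha|=k\ge2$, the function

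$$\big(\partial_t-\tfrac12\Delta_\sigma-b\cdot\nabla\big)\partial^\alpha V\tag{6}$$

is a polynomial, with bounded coefficients, in the derivatives of $V$ of orders $2,\dots,k$. For $k=2$ it is bounded by (a), and the maximum principle gives the claim about $M$. For $k\ge3$ it is affine in the derivatives of order $k$. The maximum principle, applied inductively to $\sum_{|\alpha|=k}|\partial^\alpha V|^2$, gives bounds independent of $\epsilon$. Time derivatives are then estimated from (5). The value functions converge pointwise as $\epsilon\to0$, and the bounds pass to the limit.

Part (c) is the verification theorem. It follows from Itô's formula, since the feedback $\nabla_yh(t,x,-B^T\nabla V)$ is Lipschitz in $x$. □

## 3 Cost recovery via logarithmic convexity

By Lemma 2.5, the difference $w=V_1-V_2$ satisfies, almost everywhere,

$$w_t=\tfrac12\Delta_\sigma w+b\cdot\nabla w,\qquad b=Ax+B\int_0^1\nabla_yh\big(t,x,-B^T\nabla(V_2+\lambda w)\big)\,d\lambda.\tag{7}$$

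The drift $b$ is uniformly Lipschitz in $x$, and $b(t,0)$ is bounded. The last two alternatives in (4) ensure that its Jacobian $\nabla b$ maps $S$ into itself.

**Proof of Theorem 2.2(a).** Suppose that $w(\tau,\cdot)=0$. If $B=0$, then $w(\tau,x)=\mathbb E(f_1-f_2)(e^{\tau A}x+Z)$ for a Gaussian vector $Z$. The Fourier transform of the tempered distribution $f_1-f_2$ is then annihilated by a smooth function without zeros. Thus $f_1=f_2$.

In the other cases, $(\nabla b)\sigma=\sigma M$ for a bounded matrix function $M$. Let $z=\langle x\rangle^{-n-3}w$ and $\mathcal A=-\frac12\Delta_\sigma$. Then $z(t)$ is bounded in $H^2$ and Lipschitz in $t$ with values in $L^2$. It satisfies

$$z_t=-\mathcal Az+b\cdot\nabla z+R,\qquad |R|\le C(|z|+|\sigma^T\nabla z|).$$

Using the inner product of $L^2$, put $E=(z,z)$ and $G=(\mathcal Az,z)=\frac12\|\sigma^T\nabla z\|^2$. Both are Lipschitz in $t$. Integration by parts gives

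$$(b\cdot\nabla z,z)=-\tfrac12\int z^2\operatorname{div}b,$$

$$(b\cdot\nabla z,\mathcal Az)=\tfrac12\int\sigma^T\nabla z\cdot M^T\sigma^T\nabla z-\tfrac14\int|\sigma^T\nabla z|^2\operatorname{div}b.$$

These quantities are bounded in absolute value by $CE$ and $CG$, respectively. While $E>0$, the quotient $\Lambda=G/E$ therefore satisfies

$$E\Lambda'=2\big((\mathcal A-\Lambda)z,z_t\big)\le-2\|(\mathcal A-\Lambda)z\|^2+2\big((\mathcal A-\Lambda)z,R\big)+CG\le C(E+G).$$

Similarly $E'\ge-C(E+G)$. Thus $\Lambda'\le C(1+\Lambda)$ and $(\log E)'\ge-C(1+\Lambda)$. If $E(0)>0$, then $\Lambda$ stays bounded and $E$ cannot reach zero on $[0,\tau]$. Hence $E(0)=0$, that is, $f_1=f_2$. □

## 4 Extinction of oscillating solutions

In this section $\ell$ is regular, $f$ is smooth, $V$ is the value function, and $I=[t_*,T]$ is a compact interval. Put

$$b=-\nabla_pH(t,x,\nabla V)\in\mathcal B^1,\qquad D=\partial_t-b\cdot\nabla,\qquad P=D-\tfrac12\Delta_\sigma.$$

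The operator $P$ is the linearization of (5) at $V$. We also fix a constant symmetric matrix $\Gamma$ and a function $q(t,x,p)$, and write

$$\mathcal N(w)=Pw+\tfrac12\Gamma\nabla w\cdot\nabla w.$$

Multiples of $q$ will be the errors that a change of cost can absorb.

**Assumption 4.1** (shear assumptions)**.** *The following hold on $I\times\mathbb R^n$.*

*(H1) There are vectors $\zeta,\eta$ and $\xi\in S$ with $\sigma^T\zeta=0$, $\sigma^T\eta\ne0$ and $\zeta\cdot(\nabla b)\xi\ge1$.*

*(H2) Either $\Gamma=0$, or $\nabla_p^2H\equiv\Gamma$ and $V(t,\cdot)$ is strongly convex, uniformly in $t$.*

*(H3) For $p$ in a fixed ball around $0$, $q=E(t,x,p)\cdot p$, where $E$ and $DE$ belong to $\mathcal B$ (here $D$ acts with $p$ fixed). The vector $e=E(t,x,0)$ satisfies one of the following:*

*(i) $e\cdot\zeta\equiv1$;*

*(ii) $e\cdot\zeta\equiv0$, $e\cdot\eta\equiv1$, and both $(\nabla b)^T\zeta$ and $e\cdot(\nabla b)^T\zeta$ are constant.*

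**Theorem 4.2** (extinction)**.** *Under Assumption 4.1, for every $r$ and every $0<\varepsilon<T-t_*$ there are real functions $w,\beta\in\mathcal B$ on $I\times\mathbb R^n$ with*

$$\mathcal N(w)=\beta\,q(t,x,\nabla w),\qquad \|w\|_r+\|\beta\|_r<\varepsilon.\tag{8}$$

*Moreover, $w(t_*,\cdot)\not\equiv0$, $\beta=0$ for $t$ near $t_*$, and $w=\beta=0$ for $t\ge t_*+\varepsilon$.*

The mechanism is as follows. A wave with phase $\Psi$ decays at the rate $\frac12|\sigma^T\nabla\Psi|^2$. By (H1), the drift turns $\nabla\Psi$ through the kernel of $\sigma^T$. A wave of high frequency can therefore decay, for a short while, more slowly than one of lower frequency. We introduce it with a negligible amplitude, wait until it dominates, and remove the older wave.

For the proof, shift time so that $t_*=0$. Call a sequence of positive integers $\nu_k$, $k\ge1$, *admissible* if $\nu_k\le\sqrt k$ and $\nu_k\le\nu_{k+1}\le\nu_k+1$. Given such a sequence and a large integer $k_0$, define for $k\ge k_0$

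$$N_k=2^k,\quad \tau_k=(k\nu_k)^{1/3}N_k^{-2/3},\quad\delta_k=N_k^{-1},\quad t_{k_0}=0,\quad t_{k+1}=t_k+\tau_k.$$

Then $\frac12\le\tau_{k+1}/\tau_k\le1$, and $t_\infty=\lim t_k$ tends to $0$ as $k_0\to\infty$. With $\theta\in(0,\frac14]$ to be fixed below, put

$$s_k=t_{k+1}-2\theta\tau_k,\qquad I_k=[t_k-\tau_k,t_k+2\tau_k]\cap I,\qquad J_k=[s_k,t_{k+1}+\delta_k].$$

Note that $J_k\subset I_k\cap I_{k+1}$. We often write $N,\tau,\nu$ for $N_k,\tau_k,\nu_k$. All constants are independent of $k$ and $k_0$, and $k_0$ is increased whenever necessary.

For functions $\varphi_k$ and positive numbers or functions $g_k$, we use three kinds of pointwise estimates:

- $\varphi_k=O(g_k)$ means $|(\tau_k\partial_t)^j\partial_x^\alpha\varphi_k|\le C_{j,\alpha}\langle x\rangle^jg_k$ for all $j,\alpha$.
- $\varphi_k\preceq g_k$ means that for every $r$ there are $C,M$ with $|\varphi_k|_r\le CN_k^Mg_k$.
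- $\varphi_k\prec g_k$ means that for all $r,M$ there is $C$ with $|\varphi_k|_r\le CN_k^{-M}g_k$.

The last two relations are preserved by differentiation in $x$ and can be multiplied. A product satisfies $\prec$ as soon as one factor does.

The characteristics of $D$ are the solutions of $\dot x=-b(t,x)$. Their flow has bounded spatial derivatives of every positive order. Hence, for numbers $g_k,g_k'$ and any $t'\in I_k$,

$$D\varphi_k=O(g_k),\quad\varphi_k(t',\cdot)=O(g_k')\quad\Longrightarrow\quad\varphi_k=O(g_k'+\tau_kg_k)\ \text{ on }I_k.\tag{9}$$

Indeed, spatial derivatives are estimated by integration along characteristics, and time derivatives from $\varphi_t=b\cdot\nabla\varphi+D\varphi$.

Define the phase $\Psi_k$ and the amplitude $\Omega_k=e^{-\Phi_k}$ on $I_k$ by

$$D\Psi_k=0,\qquad\Psi_k(t_k,x)=(N\zeta+N^{1/4}\eta)\cdot x,\qquad D\Phi_k=\mu_k:=\tfrac12|\sigma^T\nabla\Psi_k|^2.$$

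We normalize by $\Phi_{k_0}(0,\cdot)=k_0^2$ and by $\Phi_{k+1}=\Phi_k$ at the time $t_{k+1}-\theta\tau_k$.

**Lemma 4.3** (exchange of dominance)**.** *For a suitable $\theta$, and with constants independent of the admissible sequence, we have on $I_k$*

$$\nabla\Psi_k=N\zeta+N\int_{t_k}^t(\nabla b)^T\zeta+N^{1/4}\eta+O(1),\qquad\sigma^T\nabla\Psi_k=O(N\tau),\tag{10}$$

$$\Phi_k=O(k^3),\qquad\Phi_k\ge ck^2,\tag{11}$$

*where the integral is taken along the characteristic through $(t,x)$. Furthermore,*

$$\Omega_{k+1}\le N^{-c\nu}\Omega_k\ \text{ on }[s_k,s_k+\delta_k],\qquad\Omega_k\le N^{-c\nu}\Omega_{k+1}\ \text{ on }[t_{k+1},t_{k+1}+\delta_k].\tag{12}$$

**Proof.** If $D\psi=0$ and $\psi(t_k,x)=\zeta\cdot x$, then $D\nabla\psi=(\nabla b)^T\nabla\psi$ and $\nabla\psi=O(1)$. Two applications of (9) give

$$\nabla\psi=\zeta+O(\tau),\qquad\nabla\psi=\zeta+\int_{t_k}^t(\nabla b)^T\zeta+O(\tau^2).$$

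The same holds for $\eta$. Since $N\tau^2$ and $N^{1/4}\tau$ are bounded and $N\tau\ge N^{1/3}$, we obtain (10). Together with (H1), this implies

$$cN|t-t_k|-CN^{1/4}\le|\sigma^T\nabla\Psi_k|\le CN|t-t_k|+CN^{1/4}.\tag{13}$$

On $J_k$ we have $|t-t_k|\ge\tau/2$ and $|t-t_{k+1}|\le2\theta\tau$. We can thus fix $\theta$ so small that

$$\mu_k\ge\mu_k-\mu_{k+1}\ge cN^2\tau^2\quad\text{on }J_k.\tag{14}$$

Integrate $\mu_k-\mu_{k+1}$ along characteristics, starting from $t_{k+1}-\theta\tau_k$. Since $N^2\tau^3=\nu\log_2N$, this gives (12).

Finally, $\Phi_k-k_0^2$ is a sum of integrals of $\mu_j$, $k_0\le j\le k$, along one characteristic. The spatial derivatives of the $j$-th term are bounded by $C_\alpha j\nu_j$. With (9), this gives $\Phi_k=O(k^3)$. By (14), the $j$-th term is at least $cj$ when $j<k$. The last term is at least $-Ck^{3/2}$. This proves the lower bound in (11). □

**Lemma 4.4** (approximate solutions)**.** *There are an admissible sequence $\nu_k\to\infty$, independent of $k_0$, and complex functions $a_k=1+O(N^{-1/5})$ with $a_k(t_k,\cdot)=1$, such that $U_k=\Omega_k\operatorname{Re}(a_ke^{i\Psi_k})$ satisfies*

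$$U_k\preceq\Omega_k,\qquad PU_k\preceq N^{-\nu^2/4}\,\Omega_k\qquad\text{on }I_k.\tag{15}$$

**Proof.** Put $\Theta=i\Psi_k-\Phi_k$. By the choice of $\mu_k$, we have $P(ae^\Theta)=e^\Theta(Da-\mathcal Ra)$, where

$$\mathcal Ra=\tfrac12\Delta_\sigma a+\sigma^T\nabla\Theta\cdot\sigma^T\nabla a+\tfrac12\big(\Delta_\sigma\Theta-2i\,\sigma^T\nabla\Psi_k\cdot\sigma^T\nabla\Phi_k+|\sigma^T\nabla\Phi_k|^2\big)a.$$

By Lemma 4.3, the coefficients of $\mathcal R$ are $O(k^3N\tau)$. Also $k^3N\tau^2\le k^4N^{-1/3}\le CN^{-1/4}$. Define

$$a^{(0)}=1,\qquad Da^{(j+1)}=\mathcal Ra^{(j)},\qquad a^{(j+1)}(t_k,\cdot)=0.$$

For each fixed $j$, (9) gives $a^{(j)}=O(N^{-j/4})$ and $\mathcal Ra^{(j)}=O(N^{1-j/4})$.

Let $C(M)$ bound the constants in these estimates for $j\le M^2$ and for derivatives of order at most $M$. It depends neither on the admissible sequence nor on $k_0$. We may therefore choose the sequence now, letting it tend to infinity so slowly that $C(\nu_k)\le k$ for large $k$.

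Put $a_k=\sum_{j\le\nu^2}a^{(j)}$. Then $a_k-1=O(kN^{-1/4})$ and

$$(D-\mathcal R)a_k=-\mathcal Ra^{(\nu^2)}=O(kN^{1-\nu^2/4}).$$

Since $e^\Theta\preceq\Omega_k$, (15) follows. □

The sequence $\nu_k$ is fixed from now on.

**Lemma 4.5** (exact solutions)**.** *The equation $\mathcal N(v)=0$ has smooth solutions $v_k$ on $[t_k,s_k+\delta_k]$ and $v_k'$ on $J_k$ such that $v_k(t_k,\cdot)=U_k(t_k,\cdot)$ and*

$$v_k-U_k\prec\Omega_k,\qquad v_k'-U_k-U_{k+1}\prec\min\{\Omega_k,\Omega_{k+1}\}.$$

**Proof.** Let $U$ stand for $U_k$ or $U_k+U_{k+1}$, and let $t'$ be the left endpoint of the corresponding interval. By (11) and (15), $U\prec1$. We solve $\mathcal N(v)=0$ with $v(t',\cdot)=U(t',\cdot)$.

If $\Gamma=0$, this is a linear Kolmogorov equation, and its probabilistic solution is smooth with bounded spatial derivatives. Otherwise $(V+U)(t',\cdot)$ is a smooth convex terminal cost, by (H2). We let $v$ be the difference between the value function started from it at time $t'$ and $V$. Lemma 2.5 bounds $\nabla v$ in $\mathcal B^1$, uniformly in $k$. In both cases

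$$\tilde Pv=0,\qquad\text{where}\quad\tilde P=\partial_t-\tfrac12\Delta_\sigma-\tilde b\cdot\nabla,\quad\tilde b=b-\tfrac12\Gamma\nabla v.$$

The maximum principle bounds $v$ and $|\nabla v|^2$. Hence $\tilde b-b$ is bounded in $\mathcal B$, uniformly in $k$.

Let $\omega$ solve $D\omega=0$ with $\omega(t_k,\cdot)=\Omega_k(t_k,\cdot)$. Then $\log\omega=O(k^3)$ and $\omega\le e^{-ck^2}$. Along characteristics, $\Phi_k$ and $\Phi_{k+1}$ vary by at most $Ck\nu$. Thus $\Omega_k/\omega$ lies between $N^{-C\nu}$ and $N^{C\nu}$, and so does $\Omega_{k+1}/\omega$ on $J_k$.

We claim that, for numbers $g_k$ and for $\varphi$ with bounded spatial derivatives,

$$\varphi(t',\cdot)\preceq g_k\omega,\quad\tilde P\varphi\preceq g_k\omega\quad\Longrightarrow\quad\varphi\preceq g_k\omega.\tag{16}$$

Indeed, $y=\sum_{|\alpha|\le r}|\partial^\alpha\varphi|^2$ satisfies $\tilde Py\le Cy+CN^Mg_k^2\omega^2$, while $|\tilde P(\omega^2)|\le Ck^6\omega^2$. The maximum principle gives

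$$y\le CN^Mg_k^2\,e^{C'k^6(t-t')}\omega^2,$$

and $k^6\tau_k$ is bounded. Time derivatives are estimated from the equation. This proves (16), and the same proof applies with $P$ in place of $\tilde P$.

By (16), $v\preceq N^{C\nu}\omega$. Since $\nu^2\le k$, we have $\omega\le N^{-c\nu^2}$. Together with (15), this yields

$$P(v-U)=-\tfrac12\Gamma\nabla v\cdot\nabla v-PU\preceq N^{C\nu-c\nu^2}\omega.$$

A second use of (16) gives $v-U\preceq N^{C\nu-c\nu^2}\omega$. Replacing $\omega$ by $\Omega_k$ or $\Omega_{k+1}$ only changes $C$. As $\nu_k\to\infty$, the lemma follows. □

We call $[t_k,t_k+\delta_k]$, for $k>k_0$, and $[s_k,s_k+\delta_k]$, for $k\ge k_0$, the *windows of index $k$*. They are pairwise disjoint. On the first we must pass from $v_{k-1}'$ to $v_k$, and on the second from $v_k$ to $v_k'$. By (12) and Lemma 4.5, in either case the two solutions $v^-$ and $v^+$ to be joined satisfy

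$$v^\pm-U_k\prec\Omega_k\quad\text{on the window.}\tag{17}$$

A cutoff in time produces a small error. The difficulty is that this error must be divisible by $q(t,x,\nabla w)$, which has many zeros.

**Lemma 4.6** (gluing)**.** *On each window of index $k$ there are smooth functions $w\preceq\Omega_k$ and $\beta\prec1$ with $\mathcal N(w)=\beta\,q(t,x,\nabla w)$. Near the left endpoint $(w,\beta)=(v^-,0)$, and near the right endpoint $(w,\beta)=(v^+,0)$.*

**Proof.** We omit the index $k$. Let $\chi(t)$ pass from $0$ to $1$, be constant near both endpoints, and satisfy $|\chi^{(j)}|\le C_jN^j$. Put

$$d=v^+-v^-,\qquad v=v^-+\chi d,\qquad\kappa=q(t,x,\nabla v),\qquad G=\kappa^2+|\sigma^T\nabla\kappa|^2.$$

The error of $v$ is

$$R=\mathcal N(v)=\chi'd-\tfrac12\chi(1-\chi)\,\Gamma\nabla d\cdot\nabla d\prec\Omega.$$

We first show that

$$G\ge\Omega^2.\tag{18}$$

Let $\Lambda=e\cdot\nabla\Psi$. In case (i) of (H3), (10) gives $\Lambda=N+O(N\tau)$. In case (ii) it gives $\Lambda=c_0N(t-t_k)+N^{1/4}+O(1)$ for a constant $c_0$, possibly zero. The quantity $N(t-t_k)$ lies in $[0,1]$ on the first window and is at least $\frac12N^{1/3}$ on the second. In all cases, therefore,

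$$|\Lambda|\ge\tfrac12N^{1/4},\qquad|\nabla\Lambda|\le C|\Lambda|.$$

Also $|\sigma^T\nabla\Psi|\ge cN^{1/4}$. This follows from (10) and $\sigma^T\eta\ne0$ on the first window, and from (13) on the second.

By (17) and (11), $\kappa-e\cdot\nabla U\prec\Omega$. Moreover,

$$e\cdot\nabla U=\Omega\operatorname{Re}(Fe^{i\Psi}),\qquad F=i\Lambda a+e\cdot\nabla a-a\,e\cdot\nabla\Phi.$$

Here $F=i\Lambda(1+o(1))$ and $|\nabla F|\le C|\Lambda|$, uniformly as $k\to\infty$. Since $|\nabla\Phi|\le Ck^3$, we get

$$\kappa=-\Omega\Lambda\big(\sin\Psi+o(1)\big),\qquad|\sigma^T\nabla\kappa|=\Omega\,|\Lambda|\,|\sigma^T\nabla\Psi|\,\big(|\cos\Psi|+o(1)\big).$$

This proves (18).

Now define

$$\gamma=R/G,\qquad w=v+\gamma\kappa^2.$$

We have $\kappa\preceq\Omega$ and, by (18), $\gamma\prec\Omega^{-1}$. We need the same bounds for $D\kappa$ and $D\gamma$, which is not automatic since $b$ is unbounded. The equations for $v^\pm$ give $Dv\preceq\Omega$ and $Dd\prec\Omega$. These bounds extend to spatial derivatives, because $D\partial_i=\partial_iD+\partial_ib\cdot\nabla$. As $\Gamma$ is constant and $DE\in\mathcal B$, we obtain

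$$DR\prec\Omega,\qquad D\kappa\preceq\Omega,\qquad DG\preceq\Omega^2,\qquad D\gamma\prec\Omega^{-1}.$$

We have $\nabla w=\nabla v+\kappa Z$ with $Z=2\gamma\nabla\kappa+\kappa\nabla\gamma\prec1$, and

$$P(\gamma\kappa^2)=-\gamma|\sigma^T\nabla\kappa|^2+\kappa\big(\kappa P\gamma+2\gamma P\kappa-2\sigma^T\nabla\gamma\cdot\sigma^T\nabla\kappa\big).$$

The choice of $\gamma$ makes $R-\gamma|\sigma^T\nabla\kappa|^2=\gamma\kappa^2$. Consequently $\mathcal N(w)=\kappa\beta_0$, where

$$\beta_0=\gamma\kappa+\kappa P\gamma+2\gamma P\kappa-2\sigma^T\nabla\gamma\cdot\sigma^T\nabla\kappa+\Gamma\big(\nabla v+\tfrac12\kappa Z\big)\cdot Z\prec1.$$

On the other hand, $q(t,x,\nabla w)=\kappa(1+\beta_1)$, where

$$\beta_1=Z\cdot\int_0^1\nabla_pq(t,x,\nabla v+\lambda\kappa Z)\,d\lambda\prec1.$$

Take $\beta=\beta_0/(1+\beta_1)$. Near the endpoints $R$ vanishes, and so do $\gamma$ and $\beta$. □

**Proof of Theorem 4.2.** Between windows let $w$ follow $v_{k_0},v_{k_0}',v_{k_0+1},v_{k_0+1}',\dots$, and put $\beta=0$. On the windows use Lemma 4.6. This solves the equation in (8) on $[0,t_\infty)$.

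On $[t_k,t_{k+1}]$ we have $\beta\prec1$ and, by (11), $w\prec1$. Thus all derivatives of $w$ and $\beta$ tend to zero, locally uniformly, as $t\uparrow t_\infty$. Both functions extend by zero to members of $\mathcal B$. Since the constants do not depend on $k_0$, we have $\|w\|_r+\|\beta\|_r\to0$ and $t_\infty\to0$ as $k_0\to\infty$. Finally, $w(0,0)=e^{-k_0^2}\ne0$, and $\beta=0$ before $s_{k_0}$. □

## 5 Failure of cancellation

Suppose that (4) fails. Then $B\ne0$ and $\sigma\ne0$, and one of two cases occurs.

*Case 1.* $\operatorname{rge}B\not\subset S$. We choose $\zeta\perp S$ with $B^T\zeta\ne0$.

*Case 2.* $\operatorname{rge}B\subset S$ and $AS\not\subset S$. We choose $\zeta\perp S$ and $\xi\in S$ with $\zeta\cdot A\xi=2$. Here $B^T\zeta=0$.

For any smooth value function, the optimal drift has the Jacobian

$$\nabla b=A+Bh_{yx}-Bh_{yy}B^T\nabla^2V.\tag{19}$$

In Case 2, therefore, $(\nabla b)^T\zeta=A^T\zeta$ is constant.

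**Proof of Theorem 2.2(b).** In Case 1, take a unit vector $\xi\in S$ and put

$$M=(I-\Lambda\zeta\xi^T)(I-\Lambda\xi\zeta^T).$$

This matrix is positive definite, and $M\xi=\xi-\Lambda\zeta$. With $M$ in place of $\nabla^2V$ in (19), we get $\zeta\cdot(\nabla b)\xi\ge c\Lambda|B^T\zeta|^2-C$ for $t\le1$. Fix $\Lambda$ so that this is at least $2$. Take $\eta=\xi$, and $e=Bu_0$ with $e\cdot\zeta=1$. In Case 2, take $M$ to be the identity, a unit vector $e=Bu_0$, and $\eta=e$.

Choose $p_0$ with $|B^Tp_0|=4$. For $i=1,2,\dots$, let $V^i$ be the value function with the terminal cost

$$f^i(x)=\tfrac12Mx\cdot x+i\,p_0\cdot x.$$

By Lemma 2.5(b), there is $T\in(0,1]$ such that Assumption 4.1 holds on $[0,T]$ for every $V^i$, with $\Gamma=0$ and $q=e\cdot p$.

The difference $V^i-V^j$ solves (7), with $\nabla b$ bounded independently of $i$ and $j$. Apply the maximum principle first to $|\nabla(V^i-V^j)|^2$ and then to the components of this gradient. This gives $|\nabla(V^i-V^j)-(i-j)p_0|\le Ct|i-j|$. After decreasing $T$, we have

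$$|B^T\nabla V^i-B^T\nabla V^j|\ge3\quad\text{on }[0,T]\times\mathbb R^n,\quad i\ne j.\tag{20}$$

Apply Theorem 4.2 to $V^i$. We obtain functions $w_i,\beta_i$, as small as we wish, which we extend by zero and which vanish for $t\ge\min\{T,1/i\}$. By Taylor's formula, $\tilde V^i=V^i+w_i$ satisfies

$$\tilde V^i_t+H(t,x,\nabla\tilde V^i)-\tfrac12\Delta_\sigma\tilde V^i=\hat\beta_i\cdot B^T\nabla w_i,$$

where

$$\hat\beta_i=\beta_iu_0+\int_0^1(1-\lambda)\,h_{yy}\big(t,x,-B^T\nabla(V^i+\lambda w_i)\big)B^T\nabla w_i\,d\lambda\in\mathcal B.$$

Let $\chi:\mathbb R^m\to\mathbb R^m$ be smooth, supported in the unit ball, and equal to the identity for $|y|\le\frac12$. Define

$$g_i(t,x,y)=\hat\beta_i(t,x)\cdot\chi\big(y+B^T\nabla V^i(t,x)\big),\qquad g=\sum_ig_i.$$

Given $\varepsilon'>0$, we can arrange that $|B^T\nabla w_i|\le\frac12$, that $f^i+w_i(0,\cdot)$ is strongly convex, and that $\|g_i\|_{r+i+1}\le2^{-i}\varepsilon'$. Then $g\in\mathcal B$. For small $\varepsilon'$, Lemma 2.4 associates $h+g$ with a regular cost $\tilde\ell$ satisfying $\|\tilde\ell-\ell\|_r<\varepsilon$.

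By (20),

$$g(t,x,-B^T\nabla V^i)=0,\qquad g(t,x,-B^T\nabla\tilde V^i)=-\hat\beta_i\cdot B^T\nabla w_i.$$

Hence both $V^i$ and $\tilde V^i$ solve (5) for the cost $\tilde\ell$. By Lemma 2.5(c) they are value functions. They differ at $t=0$ and agree for $t\ge1/i$. □

To remove the dependence on time, we look for a value function along which one component of the momentum increases strictly. Time can then be read off from $(x,p)$. The rate of increase must be comparable to $\langle x\rangle$, to offset the growth of time derivatives in $\mathcal B$.

**Proof of Theorem 2.2(c).** As $\operatorname{rank}B\ge2$, we can choose $e_1,e_2\in\operatorname{rge}B$, with $|e_2|=1$, as follows. In Case 1, we require $e_1\cdot\zeta=1$ and $e_2\cdot\zeta=0$, and take any nonzero $\eta\in S$. In Case 2, we require $\zeta\cdot Ae_2=0$, $|e_1|=1$ and $e_1\perp e_2$, and take $\eta=e_1$.

Next choose a matrix $K$ so that $\tilde A=A+BK$ satisfies

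$$e_2\cdot\tilde Ae_2<0,\qquad\zeta\cdot\tilde A\xi=2\ \text{ for some }\xi\in S.$$

The first condition defines a nonempty open set of matrices $K$. The second always holds in Case 2. In Case 1 it fails only on a proper affine subspace.

*Step 1: the reference problem.* Let $f=\frac12|x|^2$ and

$$\ell(x,u)=z_0(x)-x\cdot(Ax+Bu)+\tfrac{\Lambda'}2|u-Kx|^2,$$

$$z_0(x)=\Lambda|x-(e_2\cdot x)e_2|^2+\epsilon\,(e_2\cdot x)\langle x\rangle.$$

Take $\Lambda$ large, then $\Lambda'$ large, and then $\epsilon>0$ small. In the variables $(x,u-Kx)$, the inequality $e_2\cdot\tilde Ae_2<0$ shows that $\ell$ is strongly convex. Hence $\ell$ is regular. With $\Gamma=BB^T/\Lambda'$, its Hamiltonian is

$$H(x,p)=\tfrac12\Gamma(p-x)\cdot(p-x)-(p-x)\cdot\tilde Ax-z_0(x),$$

and $b=\tilde Ax-\Gamma(\nabla V-x)$. By Lemma 2.5(b), (H1) and (H2) hold on some interval $[0,T]$.

Let $z=V_t$. Then $z(0,\cdot)-z_0$ is constant, so $e_2\cdot\nabla z(0,x)\ge\epsilon\langle x\rangle$. Also $Pz=0$, so $P\nabla z=(\nabla b)^T\nabla z$, which is bounded by $C\langle x\rangle$. Compare $e_2\cdot\nabla z$ with $(\epsilon-C't)\langle x\rangle$ for large $C'$. After decreasing $T$, we obtain

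$$e_2\cdot\nabla z\ge\tfrac\epsilon2\langle x\rangle\quad\text{on }[0,T]\times\mathbb R^n.\tag{21}$$

We also need decay of third derivatives. For $|\alpha|\ge3$, the function (6) is the sum of $\partial^\alpha z_0$, which is bounded by $C/\langle x\rangle$, and of derivatives of $V$ of orders $3,\dots,|\alpha|$ with coefficients in $\mathcal B$. Compare the sum of squares of these derivatives with $Ce^{Ct}\langle x\rangle^{-2}$, and then use the equation for time derivatives. This gives $\langle x\rangle\nabla^3V\in\mathcal B$.

Let $\mathcal C$ be the algebra of those $\varphi\in\mathcal B$ for which $\varphi_t$ and $\langle x\rangle\nabla\varphi$ also lie in $\mathcal B$. From (6) with $|\alpha|=2$ we get $\nabla^2V\in\mathcal C$, and in particular $\nabla^2z\in\mathcal B$. The equation for $\nabla z$ then gives $\nabla z/\langle x\rangle\in\mathcal C$. By (21),

$$e:=e_1-\frac{e_1\cdot\nabla z}{e_2\cdot\nabla z}\,e_2\in\mathcal C.$$

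*Step 2: momentum as a clock.* Let $\Sigma$ be the set of $(x,p)$ with

$$e_2\cdot\nabla V(0,x)\le e_2\cdot p\le e_2\cdot\nabla V(T,x).$$

By (21), we can define smooth functions $\vartheta:\Sigma\to[0,T]$ and $\rho:\Sigma\to\mathbb R$ through

$$e_2\cdot\nabla V(\vartheta,x)=e_2\cdot p,\qquad\rho=e_1\cdot\big(p-\nabla V(\vartheta,x)\big).$$

They depend on $p$ only through $e_1\cdot p$ and $e_2\cdot p$, and $\rho(x,\nabla V(t,x))=0$. Their gradients in $(x,p)$ are

$$\nabla\vartheta=\frac{(-\nabla^2V\,e_2,\ e_2)}{e_2\cdot\nabla z},\qquad\nabla\rho=(-\nabla^2V\,e,\ e),$$

with the right sides evaluated at $(\vartheta,x)$.

Let $\varphi\in\mathcal B$. By (21), each first derivative of $\varphi(\vartheta,x)$ has the form $\psi(\vartheta,x)$ with $\psi\in\mathcal B$. Iterating, we get

$$\|\varphi(\vartheta,x)\|_{C^r(\Sigma)}\le C_r\|\varphi\|_r.\tag{22}$$

If $\varphi\in\mathcal C$, then moreover $\langle x\rangle\psi\in\mathcal B$. It follows that $\nabla\rho$ and $\langle x\rangle\nabla^2\rho$ are bounded together with all their derivatives.

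Let $J\subset(0,T)$ be a compact interval, and let $I$ be a compact interval in its interior. For $t\in I$ and uniformly small $|p|$, the point $(x,\nabla V(t,x)+p)$ lies in $\{\vartheta\in J\}$. Put

$$q(t,x,p)=\rho(x,\nabla V+p)=E\cdot p,\qquad E=\int_0^1\nabla_p\rho(x,\nabla V+\lambda p)\,d\lambda.$$

Since $D(x,\nabla V)/\langle x\rangle\in\mathcal B$, the bounds on $\rho$ show that $E,DE\in\mathcal B$. Also $E(t,x,0)=e$. By the choice of $e_1$ and $e_2$, this vector satisfies (H3)(i) in Case 1 and (H3)(ii) in Case 2.

*Step 3: the perturbation.* Take $w,\beta$ from Theorem 4.2 on $I$, with $\|w\|_2$ small. As $H$ is quadratic in $p$, the function $\tilde V=V+w$ satisfies

$$\tilde V_t+H(x,\nabla\tilde V)-\tfrac12\Delta_\sigma\tilde V=\mathcal N(w)=\beta\,\rho(x,\nabla\tilde V).\tag{23}$$

It is strongly convex in $x$, and $e_2\cdot\nabla\tilde V_t\ge\frac\epsilon4\langle x\rangle$. So it defines its own clock $\tilde\vartheta:\tilde\Sigma\to I$, on a set $\tilde\Sigma\subset\{\vartheta\in J\}$.

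Let $\chi:\mathbb R\to\mathbb R$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. Define

$$g_J(x,p)=-\beta\big(\tilde\vartheta(x,p),x\big)\,\chi\big(\rho(x,p)\big)\ \text{ on }\tilde\Sigma,\qquad g_J=0\ \text{ elsewhere.}$$

This function is smooth, because $\beta$ vanishes near both endpoints of $I$. By (22) for $\tilde\vartheta$, all its derivatives are bounded, and any prescribed $C^r$ norm can be made as small as we wish. It vanishes on the graph of $\nabla V(t,\cdot)$ for $t\in[0,T]$. On the graph of $\nabla\tilde V(t,\cdot)$, for $t\in I$, it cancels the right side of (23).

Carry this out for a sequence of pairwise disjoint intervals $J^i\subset(0,T)$, with $\|g_{J^i}\|_{C^{i+1}}\le2^{-i}\varepsilon'$, and let $g=\sum_ig_{J^i}$. Since $e_1,e_2\in\operatorname{rge}B$, we may regard $g$ as a function of $x$ and $y=-B^Tp$. For small $\varepsilon'$, Lemma 2.4 shows that $H+g$ is the Hamiltonian of a time-independent regular cost.

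The sets $\{\vartheta\in J^i\}$ are disjoint. Hence on the interval $I^i\subset J^i$, both $V$ and the corresponding $\tilde V^i$ solve (5) with the Hamiltonian $H+g$. They differ at the left endpoint of $I^i$ and agree at the right endpoint. After a shift of time they are value functions, by Lemma 2.5(c), with distinct, smooth, strongly convex terminal costs. By dynamic programming, these value functions agree at all horizons not smaller than the length of $I^i$. These lengths tend to zero, which completes the proof. □

The last proof needs two control directions, one for the clock and one for the perturbation. We do not know whether Theorem 2.2(c) holds when $\operatorname{rank}B=1$. The constructions also rely on cutoff functions, so they leave (3) open for real analytic running costs when (4) fails.
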